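# A Polynomial Gap between Consistent and Domain Consistent SAT Encodings of Linear Constraints over Polynomial-Size Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear inequality over $n$ integer variables with domain $[0,d]$ and coefficients polynomial in $N=nd$. It has a SAT encoding of size near-linear in $N$ on which unit propagation detects every violation. The known encodings on which unit propagation also finds every bound, that is, the domain consistent ones, are much larger in the worst case.

We prove that a gap is unavoidable. If $N$ is large and $\min\{n,d^{1/6}\}\ge\log^3N$, there is an explicit inequality whose domain consistent encodings all have
$$\Omega\big(N\min\{n,d^{1/6}\}/\log^3N\big)$$
literal occurrences. The bound allows arbitrary auxiliary variables and any encoding of the individual integer variables. It is $N^{1+\Omega(1)}$ already for $d=n^{\varepsilon}$ with fixed $\varepsilon>0$. For $d\ge n^6$ it is optimal up to powers of $\log N$. In contrast, we show that near-linear size suffices if unit propagation may leave one unsupported value per variable. The lower bound does not cover constant $d$.

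## 1. Introduction

A *linear integer (LI) constraint* is an inequality $a_1x_1+\cdots+a_nx_n\le a_0$ over finite-domain integer variables. Throughout, the coefficients are positive integers, the largest is $a_{\max}$, and every domain is $[0,d]$. The order encoding of the variables uses $N=nd$ Boolean variables, so $N$ is the natural yardstick for the size of a SAT encoding.

Abío, Mayer-Eichberger and Stuckey (2020) compare encodings of these constraints by size and propagation strength. Their sorting network encoding is small and *consistent*: unit propagation detects that the constraint has become unsatisfiable. Their decision diagram encoding, like that of Tamura et al. (2009), is *domain consistent*: unit propagation also removes every unsupported value. Its size, however, can be exponential in the length of the coefficients. This raises the question of whether one encoding can have both advantages.

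The standard route from consistency to domain consistency is copying. For pseudo-Boolean constraints ($d=1$), Bailleux, Boufkhad and Roussel (2009) use one copy of their watchdog circuit per variable. Manthey, Philipp and Steinke (2014) make the circuit smaller, and Bofill et al. (2022) extend it to at-most-one groups. Ulrich-Oltean, Nightingale and Walker (2023) report that the latter encoding is often too large to use. For arbitrary constraints, Bessiere et al. (2009) use one copy of a consistency checker per value.

Lower bounds have not explained this cost. The method of Bessiere et al. applies to constraints whose consistency is already hard to check, which is not the case here. The published bounds we know for linear inequalities are linear in the number of Boolean inputs (Kučera, Savický and Vorel, 2019; Krapivin, Przybocki and Subercaseaux, 2026).

Our main result answers the question negatively. The *size* of a formula is its number of literal occurrences. For clauses of bounded width this is the number of clauses up to a constant factor. Logarithms are binary.

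**Theorem 1.** *There are constants $c>0$ and $N_0$ with the following property. Suppose that $N=nd\ge N_0$ and $\min\{n,d^{1/6}\}\ge\log^3N$. Then there is an LI constraint on $n$ variables with domain $[0,d]$ and $a_{\max}\le N^2$ whose domain consistent encodings all have size at least*
$$c\,\frac{N\min\{n,d^{1/6}\}}{\log^3N}.$$

The contributions of the paper are:

- A polynomial separation between consistency and domain consistency for a single inequality, whenever $n$ and $d$ are polynomially related. It reaches $\Omega(N^{8/7}/\log^3N)$ at $d=n^6$.
- A bound of $\Omega(n^2d)$ for $n^7\le d\le n^{O(1)}$. In this range, one circuit per variable is optimal up to logarithmic factors.
- An encoding that finds every bound up to an error of one and has near-linear size for polynomially bounded coefficients. The whole polynomial gap is therefore the cost of removing the last unsupported value of each variable.

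Section 2 fixes the definitions. Section 3 gives the upper bounds, Section 4 proves the lower bound, and Section 5 concludes. The longer proofs are in the appendix. Table 1 summarizes the results, with $\tilde O$ and $\tilde\Omega$ hiding powers of $\log(Na_{\max})$.

| Construction | Reference | Size | Propagation |
|---|---|---|---|
| Support, MDD | Tamura et al. (2009); Abío et al. (2020) | $O(nd\,a_0)$ | Domain |
| Sorting networks | Abío et al. (2020) | $\tilde O(nd)$ | Consistent |
| One circuit per value | method of Bessiere et al. (2009) | $\tilde O(n^2d^2)$ | Domain |
| One circuit per variable | Section 3.2, after Bailleux et al. (2009) | $\tilde O(n^2d)$ | Domain |
| Rounded partial sums | Section 3.3 | $\tilde O(nd)$ | Within one |
| Any encoding, worst case | Theorem 1, under its hypotheses | $\tilde\Omega(nd\min\{n,d^{1/6}\})$ | Domain |

*Table 1: Sizes of encodings of LI constraints.*

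## 2. Encodings and Unit Propagation

### 2.1 Encoding Variables and Constraints

Each integer variable has its own set of Boolean variables. Every nonempty set $D\subseteq[0,d]$ of its values is represented by a partial assignment $e(D)$ to them. We assume only two things:

- $D'\subseteq D$ implies $e(D)\subseteq e(D')$;
- the assignments $e(\{v\})$ are total and distinct.

The direct encoding has these properties. So does the *order encoding*, which has a variable $[x\ge u]$ for each $1\le u\le d$.

A *domain* $D$ gives each integer variable a nonempty set of values, and $e(D)$ is the union of their representations. An *encoding* of a constraint is a CNF formula $\Phi$, possibly with auxiliary variables, that is satisfiable under the representation of a complete assignment exactly when that assignment is a solution.

### 2.2 Consistency

Run unit propagation on $\Phi$ from $e(D)$. It *removes* the value $v$ of a variable if it derives a literal whose negation lies in $e(\{v\})$. A value is *unsupported* if no solution within $D$ uses it. The encoding is:

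- *consistent* if a conflict is found whenever $D$ contains no solution;
- *domain consistent* if it is consistent and, whenever $D$ contains a solution, all unsupported values are removed;
- *consistent within one* if it is consistent and, whenever $D$ contains a solution, at most one unsupported value of each variable is not removed.

For the order encoding, the first two notions are those of Abío et al. (2020). For a linear inequality, domain consistency coincides with bounds consistency.

**Example 2.** Take $4x_1+3x_2+7x_3\le20$ with $d=5$, $x_1\ge1$ and $x_2\ge2$. A domain consistent encoding derives $x_1\le3$ and $x_3\le1$. An encoding that is consistent within one may stop at $x_1\le4$ and $x_3\le2$. A consistent encoding need not derive anything.

## 3. Encoding Linear Integer Constraints through Monotone Circuits

In this section all variables use the order encoding. Write $S=\sum_j a_jx_j$ and $S_{-i}=S-a_ix_i$. We assume $N\ge2$ and $0\le a_0\le Na_{\max}$, and put $L=\lceil\log(Na_{\max})\rceil+1$.

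### 3.1 Background

We use the usual translation of monotone circuits into clauses (see Bessiere et al., 2009). The inputs are the variables $[x_i\ge u]$. Each gate gets a variable and clauses that force it to be true when its inputs make it true. Unit propagation from $e(D)$ then sets every gate that evaluates to 1 on the vector of lower bounds of $D$.

We always include a gate $[S>a_0]$ and a unit clause negating it. We may also add clauses $g\to\neg[x_i\ge u]$, provided that no solution has both $g=1$ and $x_i\ge u$. Every solution extends to a model by giving the gates their values, so the result is a consistent encoding.

The following lemma is a variant of the digit-by-digit circuits of Eén and Sörensson (2006), Beimel and Weinreb (2006) and Bailleux et al. (2009). It computes a whole range of thresholds at once.

**Lemma 3.** *Let $K\ge2$, $Q\ge1$, $c_0$ and $c_1,\dots,c_K\ge0$ be integers of absolute value less than $2^{\ell}$. There is a monotone circuit of size $O(K\ell\log K)$ on Boolean inputs $w_1,\dots,w_K$ that computes all the predicates*
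$$\Big[c_0+\sum_k c_kw_k\ge uQ\Big],\qquad u=-K,\dots,K.$$

The proof is in the appendix. In particular, there is a consistent encoding of size $O(NL\log N)$.

### 3.2 One Circuit per Variable

The local watchdog of Bailleux et al. now extends to integer variables.

**Proposition 4.** *Every LI constraint has a domain consistent encoding of size $O(nNL\log N)$.*

*Proof.* For each $i$, apply Lemma 3 with $Q=a_i$ to obtain the gates $g_{i,u}=[S_{-i}-a_0-1\ge-ua_i]$ for $1\le u\le d$. Add the clauses $g_{i,u}\to\neg[x_i\ge u]$. Suppose that $D$ contains a solution and that the value $u$ of $x_i$ in $D$ is unsupported. Then $u\ge1$ and $g_{i,u}$ holds at the lower bounds of $D$, so $u$ is removed. ∎

### 3.3 Rounded Partial Sums

If an error of one is allowed, the circuits of different variables can be shared. We arrange variables with similar coefficients in a tree, as in a totalizer (Bailleux and Boufkhad, 2003), and pass rounded sums from the root to the leaves.

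**Theorem 5.** *Every LI constraint has an encoding of size $O(NL^2\log^2N)$ that is consistent within one.*

*Proof.* Partition the variables into at most $L$ classes $C=\{i:Q\le a_i<2Q\}$, where $Q$ is a power of two. Put $H=\lceil\log n\rceil+1$. Fix a class, put $\eta=Q/H$, and take a binary tree of depth less than $H$ with leaf set $C$. Identify each node with its set $J$ of leaves, and let $S_J=\sum_{j\in J}a_jx_j$. Define
$$\sigma_J=\lfloor S_J/\eta\rfloor,\qquad r_C=\lfloor(S-S_C-a_0-1)/\eta\rfloor,\qquad r_J=r_{J\cup J'}+\sigma_{J'},$$
where $J'$ is the sibling of $J$. Note that $0\le\sigma_J\le2Hd|J|$.

We store $r_J$ clipped to $[-\rho_J,0]$, where $\rho_J=2Hd|J|+1$. If $r_{J\cup J'}\le-\rho_{J\cup J'}$ then $r_J\le-\rho_J$, and if $r_{J\cup J'}\ge0$ then $r_J\ge0$. So the recurrence can be evaluated on clipped values, with one sorting network per node.

Lemma 3, with dummy inputs where needed, computes each clipped $r_C$ with $O(HNL\log N)$ gates and each $\sigma_J$ with $O(Hd|J|L\log N)$ gates. Over all classes, $\sum_J|J|\le nH$. This gives the stated size.

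At a leaf $i$, the number $r_i$ is a sum of at most $H$ rounded terms. Hence
$$\eta r_i\le S_{-i}-a_0-1<\eta r_i+Q .$$
For $1\le u\le d$, add the clause $[r_i\ge-a_iu/\eta]\to\neg[x_i\ge u]$. The threshold lies in $[-2Hd,0]$, so clipping does not affect it. By the left inequality, the clause excludes no solution. By the right inequality and $a_i\ge Q$, its premise holds whenever $S_{-i}+a_i(u-1)>a_0$. Thus only the least integer $u$ with $S_{-i}+a_iu>a_0$ can be unsupported and escape removal. ∎

## 4. A Lower Bound for Domain Consistent Encodings

The hard constraint has $t$ heavy variables $x_1,\dots,x_t$, one balancing variable $x_0$, and many light variables that together act as a counter with about $M$ positions. The exact bound of a heavy variable depends on whether the counter has reached a certain position, which we call the *address*. Unit propagation must carry that information from the counter to each of the $t$ heavy variables. We show that the clauses that do so can hardly be shared.

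### 4.1 The Constraint

Let $3\le t\le n-2$ and write $[t]=\{1,\dots,t\}$. Let $p_1<\dots<p_t$ be the first $t$ primes greater than $t$, and put $P=p_t$. By Chebyshev's bound, $P=O(t\log t)$. Put
$$M=(n-t-1)d-1,\qquad W=Mtd .$$
The constraint $C_t$ is
$$Wx_0+\sum_{l=1}^t\Big\lfloor\frac W{p_l}\Big\rfloor x_l+td\sum_{j=1}^{n-t-1}z_j\le Wd .$$
Its coefficients are at most $W\le N^2$. Up to rounding, it says that $x_0+\sum_l x_l/p_l+\sum_j z_j/M\le d$.

**Theorem 6.** *Let $m$ be an integer with $2\le m\le t$ and $t^m\ge M$, and suppose that $d\ge mt^5P$. Then every domain consistent encoding of $C_t$ has size at least $tM/(540m^2)$.*

Until the end of Section 4.4 we assume these hypotheses, and we put
$$R=mt^2,\qquad V=(d+1)^t .$$

A *point* is a vector $x=(x_0,\dots,x_t)\in[0,d]^{t+1}$ of integers. Vectors are compared coordinatewise. The *slack* of $x$ is
$$s(x)=d-x_0-\sum_{l\in[t]}x_l/p_l .$$
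Increasing $x_0$ by one decreases the slack by one. Therefore:

**(S)** At most $\theta V$ points have their slack in a given half-open interval of integer length $\theta$.

For $0\le\alpha\le M+1$, let $z(\alpha)$ be the assignment with sum $\alpha$ that fills $z_1,z_2,\dots$ in this order. It is nondecreasing in $\alpha$. Call $(x,\alpha)$ *feasible* if $(x,z(\alpha))$ is a solution. This means $\alpha/M\le\tilde s(x)$, where $\tilde s$ is the slack computed with $\lfloor W/p_l\rfloor/W$ in place of $1/p_l$. We have $s(x)\le\tilde s(x)\le s(x)+1/M$.

The points on which we test the encoding are
$$Y=\{y:\ 0\le s(y)<1\text{ and }y_l\ge4RP\text{ for all }l\in[t]\}.$$
Since $p_l>t$, every choice of $y_1,\dots,y_t\in[4RP,d]$ extends to exactly one point of $Y$. Hence
$$|Y|\ge V(1-4RPt/d)\ge V/2. \tag{1}$$
The *address* $\alpha(y)$ of $y\in Y$ is the least $\alpha$ such that $(y,\alpha)$ is infeasible. It equals $\lfloor M\tilde s(y)\rfloor+1$, so
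$$1\le\alpha(y)\le M+1,\qquad \alpha(y)-2\le Ms(y)<\alpha(y). \tag{2}$$

For $l\in[t]$, let $E_l$ be the vector with $p_l$ in coordinate $l$ and zero elsewhere. Subtracting $E_l$ increases the slack by exactly one. For $I\subseteq[t]$, let $E_I=\sum_{l\in I}E_l$. Let $B_I$ be the set of integer vectors $b$ with $0\le b_l<p_l$ for $l\in I$ and all other coordinates zero. Subtracting such a vector increases the slack by less than $|I|$.

Small changes to any $m$ heavy variables spread the address evenly.

**Lemma 7.** *Let $|I|=m$. For any integer vector $w$ and any $\alpha$, at most a fraction $3/M$ of the vectors $b\in B_I$ satisfy $w+b\in Y$ and $\alpha(w+b)=\alpha$.*

*Proof.* Let $\Pi=\prod_{l\in I}p_l=|B_I|\ge M$. By the Chinese remainder theorem, the numbers $\sum_l b_l/p_l$ are distinct multiples of $1/\Pi$. By (2), the condition confines them to an interval of length $2/M$. That interval contains at most $2\Pi/M+1\le3\Pi/M$ such multiples. ∎

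### 4.2 Propagation Paths

Fix a domain consistent encoding of $C_t$ of size $T$. Split each long clause into a chain of ternary clauses in the standard way. Solutions still extend to models, and unit propagation still derives every literal it derived before. We obtain a formula $\Phi$ with at most $T$ clauses, each of width at most three.

An *arc* is a pair $(\lambda',\lambda)$ of literals such that $\neg\lambda'$ and $\lambda$ are two members of one clause. There are at most $6T$ arcs.

Let $D(x,\alpha)$ be the domain in which every variable ranges from its value in $(x,z(\alpha))$ up to $d$. Let $\mathrm{Cl}(x,\alpha)$ be the least set of literals that contains $e(D(x,\alpha))$ and contains a literal of a clause whenever it contains the negations of all the others. This is unit propagation continued past conflicts, as in Bessiere et al. (2009).

The set $\mathrm{Cl}(x,\alpha)$ grows with $x$ and with $\alpha$. If $(x,\alpha)$ is feasible, it is the result of ordinary unit propagation, and its literals hold in every model that extends the solution $(x,z(\alpha))$.

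Write $x^{-l}$ for $x$ with coordinate $l$ set to zero. The next lemma traces a difference between two inputs back to its origin, in the manner of Karchmer and Wigderson (1990).

**Lemma 8.** *Let $y\in Y$, $i\in[t]$ and $\alpha=\alpha(y)$. There is a sequence of literals $\lambda_0,\dots,\lambda_r$, with consecutive ones forming arcs, such that:*

1. *every literal in it belongs to $\mathrm{Cl}(y^{-i},\alpha)\setminus\mathrm{Cl}(y,\alpha-1)$;*
2. *$\lambda_0\in\mathrm{Cl}(x,\alpha)$ for every point $x$;*
3. *$\lambda_r\notin\mathrm{Cl}(y^{-l},\alpha)$ for every $l\in[t]\setminus\{i\}$.*

*Proof.* The pair $(y,\alpha-1)$ is feasible. So is $(y^{-l},\alpha)$ for every $l\in[t]$, since $s(y^{-l})\ge4R\ge\alpha/M$. As $(y,\alpha)$ is infeasible, the value $y_i$ of $x_i$ is unsupported in $D(y^{-i},\alpha)$. Hence $\mathrm{Cl}(y^{-i},\alpha)$ contains a literal $\lambda$ that is false when $x_i=y_i$.

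The solutions $(y,z(\alpha-1))$ and $(y^{-l},z(\alpha))$ for $l\ne i$ all have $x_i=y_i$. So $\lambda$ belongs to none of their closures. We take $\lambda$ as the last literal.

Suppose a literal satisfies item 1 and is not in $e(D(y^{-i},\alpha))$. Some clause derives it in $\mathrm{Cl}(y^{-i},\alpha)$ from earlier literals. These cannot all belong to $\mathrm{Cl}(y,\alpha-1)$, so one of them satisfies item 1. Repeating this step, we reach a literal
$$\lambda_0\in e(D(y^{-i},\alpha))\setminus e(D(y,\alpha-1)).$$
Since $y^{-i}\le y$, this literal is part of the representation of some $z_j$. Item 2 follows. ∎

### 4.3 Free Directions and Corners

For a literal $\lambda$, define the set of *free directions*
$$F_\lambda(x,\alpha)=\{l\in[t]:\lambda\in\mathrm{Cl}(x^{-l},\alpha)\}.$$
Thus $l$ is free if $\lambda$ can be derived without the lower bound of $x_l$. Let $h_\lambda(x)$ be the least $\alpha$ for which this set is nonempty, and put $F_\lambda(x)=F_\lambda(x,h_\lambda(x))$. If there is no such $\alpha$, put $h_\lambda(x)=\infty$ and $F_\lambda(x)=\emptyset$.

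We omit $\lambda$ when it is fixed. Two properties follow from the monotonicity of $\mathrm{Cl}$:

**(F1)** If $l\in F(x,\alpha)$, $\alpha'\ge\alpha$, and $x'\ge x$ in all coordinates other than $l$, then $l\in F(x',\alpha')$.

**(F2)** If $h(x)=\alpha$, $x'\le x$ and $F(x',\alpha)\ne\emptyset$, then $h(x')=\alpha$ and $F(x')=F(x',\alpha)\subseteq F(x)$.

In particular, if $j\in F(x)$ and $x-E_j$ is a point, then
$$h(x-E_j)=h(x),\qquad j\in F(x-E_j)\subseteq F(x). \tag{3}$$
Call $x$ a *corner* if the inclusion in (3) is strict for some such $j$.

**Example 9.** Suppose that $\lambda\in\mathrm{Cl}(x,\alpha)$ exactly when $\alpha\ge7$ and $\max\{x_1,x_2\}\ge u$, where $u\ge P$. If $x_1,x_2\ge u$, then $h(x)=7$ and $F(x)=[t]$. If also $x_2<u+p_2$, then direction 1 is not free at $x-E_2$, so $x$ is a corner.

Corners are rare for every literal, however complicated its derivations are.

**Lemma 10.** *For each literal, at most $2t^2P\theta V/d$ corners have their slack in a given half-open interval of integer length $\theta$.*

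*Proof.* Every corner $x$ has distinct $l,j\in F(x)$ with $l\notin F(x-E_j)$. Fix $l$ and $j$. We claim that each line $\{x+k(E_l-E_j):k\in\mathbb Z\}$ contains at most one corner of this type.

Suppose that $x$ and $x'=x+k(E_l-E_j)$ are two of them, with $k\ge1$. Since $j\in F(x)$ and $x'\ge x$ outside coordinate $j$, (F1) gives $h(x')\le h(x)$. Since $l\in F(x')$ and $x-E_j\ge x'$ outside coordinate $l$, (F1) and (3) give
$$l\in F(x-E_j,h(x))=F(x-E_j).$$
This is a contradiction.

The slack is constant along each line. Every line that contains a point contains one with $x_j<p_j$ or $x_l>d-p_l$. At most $2P\theta(d+1)^{t-1}$ such points have slack in the given interval. Summing over $l$ and $j$ proves the lemma. ∎

It follows that a long walk along free directions usually leaves the set of free directions unchanged. Fix $i\in[t]$, and consider a point $x$ such that
$$0\le s(x)<m+1,\qquad x_l\ge3RP\text{ for all }l\in[t],\qquad i\in F(x),\qquad|F(x)|\ge m .$$
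Let $I$ consist of the $m$ smallest elements of $F(x)$. Call $x$ *$i$-irregular* if
$$F(x-2RE_i-RE_I,\ h(x))\ne F(x).$$

**Lemma 11.** *For each literal and each $i$, at most $12m^2V/t$ points are $i$-irregular.*

The proof is in the appendix.

### 4.4 Stable Pairs

Let $y\in Y$, $i\in[t]$ and $\alpha=\alpha(y)$. A literal $\lambda$ is *critical* for $(y,i)$ if $h_\lambda(y)=\alpha$ and $i\in F_\lambda(y)$. By item 1 of Lemma 8, every literal on the path for $(y,i)$ is critical.

The pair $(y,i)$ is *stable* for $\lambda$ if the following conditions hold:

- $\lambda$ is critical for $(y,i)$;
- the set $F=F_\lambda(y-RE_i,\alpha)$ has at least $m$ elements;
- $F_\lambda(y-2RE_i-RE_I,\alpha)=F$, where $I$ consists of the $m$ smallest elements of $F$.

We call $I$ the *frame* of the pair. Its *box* is the set of points $x$ with
$$y-2RE_i-RE_I\le x\le y-RE_i .$$
By (F1) and (F2), every point of the box has $h_\lambda(x)=\alpha$ and $F_\lambda(x)=F$. Consequently:

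**(B)** Given $\lambda$, any single point of the box of a stable pair determines the address and the frame of that pair.

Inside a box, then, the literal responds to a single address. By Lemma 7, the address that is actually needed varies widely along the frame. So a literal can serve only a small share of the pairs while they are stable.

We say that $(y,i)$ is *lost* on the arc $(\lambda',\lambda)$ if it is stable for $\lambda'$, the literal $\lambda$ is critical for it, and it is not stable for $\lambda$. The central estimate says that a single arc can destroy the stability of only a few pairs.

**Lemma 12.** *At most $45m^2V/M$ pairs are lost on any one arc.*

The proof is in the appendix.

*Proof of Theorem 6.* Take $(y,i)\in Y\times[t]$ and its path from Lemma 8, and put $\alpha=\alpha(y)$. By item 2, $F_{\lambda_0}(x,\alpha)=[t]$ for every point $x$. Since $t\ge m$, the pair is stable for $\lambda_0$. By item 3, $F_{\lambda_r}(y-RE_i,\alpha)\subseteq\{i\}$. Since $m\ge2$, the pair is not stable for $\lambda_r$.

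Every pair is therefore lost on some arc. By (1) and Lemma 12,
$$\frac{tV}2\le6T\cdot\frac{45m^2V}M ,$$
so $T\ge tM/(540m^2)$. ∎

### 4.5 Choosing the Parameters

*Proof of Theorem 1.* Put $\tau=\min\{n,d^{1/6}\}$, $t=\lfloor\tau/\log N\rfloor$ and $m=\lceil\log N\rceil$. For large $N$, the hypothesis $\tau\ge\log^3N$ gives $3\le m\le t\le n-2$ and $M\ge N/2$. Also $t^m\ge N\ge M$, and
$$mt^5P=O(t^6\log^2N)=O(d/\log^4N),$$
which is at most $d$ for large $N$. Theorem 6 gives size $\Omega(N\tau/\log^3N)$. ∎

**Corollary 13.** *Fix $\varepsilon\in(0,6]$ and $\gamma\ge7$. In each of the following cases there are LI constraints with $a_{\max}\le N^2$ whose domain consistent encodings all have the stated size:*

1. *$\Omega(N^{1+\varepsilon/(6+6\varepsilon)}/\log^3N)$, if $d=\lceil n^\varepsilon\rceil$;*
2. *$\Omega(n^2d)$, if $n^7\le d\le n^\gamma$.*

*The same constraints have consistent encodings of size $O(N\log^2N)$, encodings consistent within one of size $O(N\log^4N)$, and domain consistent encodings of size $O(n^2d\log^2N)$.*

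*Proof.* Item 1 follows from Theorem 1. For item 2, apply Theorem 6 with $t=\lfloor n/3\rfloor$ and $m=\lceil\gamma\rceil+2$. Its hypotheses hold for large $n$. The upper bounds are Lemma 3, Theorem 5 and Proposition 4 with $L=O(\log N)$. ∎

## 5. Conclusion

We have shown that no encoding of general LI constraints combines the size of the sorting network encodings with the propagation strength of the decision diagram encodings. When $n$ and $d$ are polynomially related and the coefficients are polynomially bounded:

- detecting violations takes near-linear size;
- finding all bounds up to an error of one also takes near-linear size;
- finding them exactly takes size $N^{1+\Omega(1)}$ in the worst case, and $\tilde\Theta(n^2d)$ when $d\ge n^6$.

Three questions remain. We do not know the right order of growth for $d<n^6$. Our proof needs long moves within the domain of one variable, so it gives nothing for constant $d$. Finally, we count literal occurrences, and we have not excluded encodings with few but very wide clauses.

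## Appendix A. Proofs

**Lemma 3.** *The predicates $[c_0+\sum_kc_kw_k\ge uQ]$ for $|u|\le K$ have a monotone circuit of size $O(K\ell\log K)$.*

*Proof.* Represent integers from a range of length $O(K)$ in the order encoding. Doubling, halving with rounding down, and clipping need no gates. Adding two such numbers, or counting $O(K)$ bits, needs one sorting network. Sorting networks with $O(K\log K)$ comparators exist (Ajtai, Komlós and Szemerédi, 1983).

Put $w_0=1$, and write $c_k=Qq_k+r_k$ with $0\le r_k<Q$ for $0\le k\le K$. The required predicates are $[A+B\ge u]$, where
$$A=\sum_{k=0}^Kq_kw_k,\qquad B=\Big\lfloor\sum_{k=0}^Kr_kw_k/Q\Big\rfloor\in[0,K].$$

To compute $B$, put $r'_k=\lceil4^\ell r_k/Q\rceil<4^\ell$. Replacing each $r_k/Q$ by $r'_k/4^\ell$ increases the sum by less than $(K+1)/4^\ell<1/Q$, so its floor is unchanged. Hence $B=\kappa_{2\ell}$, where
$$\kappa_0=0,\qquad\kappa_{j+1}=\Big\lfloor\Big(\kappa_j+\sum_k\mathrm{bit}_j(r'_k)\,w_k\Big)\Big/2\Big\rfloor\le K+1 .$$

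To handle $A$, let $A_j=\sum_k\lfloor q_k/2^j\rfloor w_k$. Then $A_\ell$ is constant, $A_0=A$, and $A_j=2A_{j+1}+\beta_j$, where $\beta_j\in[0,K+1]$ is a sum of some of the $w_k$. If $A_{j+1}\le-3K$ then $A_j\le-3K$, and if $A_{j+1}\ge3K$ then $A_j\ge3K$. So this recurrence can be evaluated on values clipped to $[-3K,3K]$. Clipping $A$ does not change $[A+B\ge u]$ for $|u|\le K$.

In total we use $O(\ell)$ sorting networks on $O(K)$ inputs. ∎

**Lemma 11.** *For each literal and each $i$, at most $12m^2V/t$ points are $i$-irregular.*

*Proof.* Let $x$ be $i$-irregular. Walk from $x$ to $x-2RE_i-RE_I$ in $(m+2)R$ steps. Each step subtracts one vector $E_j$ with $j\in I\cup\{i\}$, in an order that depends only on $i$ and $I$. All vectors on the walk are points.

As long as the current point has free set $F(x)$, the next step is in a free direction, and by (3) it preserves $h$. If the free set never changed, $x$ would not be irregular. So the walk contains a corner $w$ with $F(w)=F(x)$, namely the last point before the first change.

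The corner $w$ determines $I$, and hence the order of the steps. It is reached after $s(w)-s(x)$ steps. This is an integer in $(s(w)-m-1,\,s(w)]$, so at most $m+1\le2m$ points $x$ lead to the same $w$.

Finally, $0\le s(w)<m+1+(m+2)R\le3mR$. By Lemma 10, the number of $i$-irregular points is at most
$$2m\cdot\frac{2t^2P\cdot3mR\cdot V}d=\frac{12m^3t^4P}d\,V\le\frac{12m^2V}t .\qquad∎$$

**Lemma 12.** *At most $45m^2V/M$ pairs are lost on any one arc.*

*Proof.* Fix the arc $(\lambda',\lambda)$. For a lost pair $(y,i)$, write $\alpha=\alpha(y)$ and let $I'$ be its frame for $\lambda'$. Boxes always refer to $\lambda'$. Put
$$F=F_\lambda(y-RE_i,\alpha).$$
Since $\lambda$ is critical, (F1) gives $i\in F$.

We distinguish three cases. In each case we let $b$ range over $B_{I'}$, give each choice of $b$ the weight $1/|B_{I'}|$, and send that weight to a point $x$. We then bound the weight that one point can receive.

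*Case 1: some $l\in F$ does not belong to $F_\lambda(y-E_{I'},\alpha)$.*

Fix $i$ and $l$. For each such $y$, each $0\le k<t^2$ and each $b\in B_{I'}$, put
$$x=y-(2R-mk)E_i-kE_{I'}-b .$$
Each $y$ sends total weight $t^2$. Since $mk<R$ and $k+1\le R$, the point $x$ lies in the box of $(y,i)$. By (B), it determines $\alpha$ and $I'$. Its slack lies in $[2R,2R+m+1)$.

At most two values of $k$ can lead to a given $x$. Indeed, suppose that $(y,k,b)$ and $(y',k',b')$ both do, with $k'\ge k+2$. They have the same $\alpha$ and $I'$, and
$$y'-E_{I'}=y-m(k'-k)E_i+(k'-k-1)E_{I'}+b'-b\ \ge\ y-RE_i .$$
Since $l\in F_\lambda(y-RE_i,\alpha)$, we get $l\in F_\lambda(y'-E_{I'},\alpha)$. This contradicts the assumption on $y'$.

Once $x$ and $k$ are fixed, so is $y-b$. By Lemma 7, the corresponding choices of $b$ have total weight at most $3/M$. Each point therefore receives weight at most $6/M$. By (S), there are at most $6(m+1)V/(Mt^2)$ choices of $y$. Summing over $i$ and $l$, this case contains at most $6(m+1)V/M$ pairs.

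*Case 2: $F\subseteq F_\lambda(y-E_{I'},\alpha)$ and $|F|<m$.*

For each such pair and each $b\in B_{I'}$, put
$$x=y-RE_i-b .$$
Each pair sends total weight one. The point $x$ lies in the box, so it determines $\alpha$ and $I'$. Its slack lies in $[R,R+m+1)$.

We have $i\in F\subseteq F_\lambda(y-E_{I'},\alpha)$, and $x\ge y-E_{I'}$ outside coordinate $i$. Hence $i\in F_\lambda(x,\alpha)$. Also $F_\lambda(x,\alpha)\subseteq F$, so this set has fewer than $m$ elements. As the set is determined by $x$, fewer than $m$ values of $i$ can lead to $x$.

By Lemma 7, each of these values contributes weight at most $3/M$. By (S), this case contains at most $3m(m+1)V/M$ pairs.

*Case 3: $F\subseteq F_\lambda(y-E_{I'},\alpha)$ and $|F|\ge m$.*

Fix $i$. For each such $y$ and each $b\in B_{I'}$, put $x=y-b$. Each $y$ sends total weight one. Since $y-E_{I'}\le x\le y$, properties (F1) and (F2) give $h_\lambda(x)=\alpha$ and $F\subseteq F_\lambda(x)$. Moreover $0\le s(x)<m+1$, and $x_l\ge3RP$ for all $l\in[t]$.

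We claim that $x$ is $i$-irregular for $\lambda$. Suppose not, and let $I$ consist of the $m$ smallest elements of $F_\lambda(x)$. Then
$$F_\lambda(x)=F_\lambda(x-2RE_i-RE_I,\alpha)\subseteq F_\lambda(y-2RE_i-RE_I,\alpha)\subseteq F\subseteq F_\lambda(x).$$
All these sets are equal, so $(y,i)$ is stable for $\lambda$ with frame $I$. This contradicts the assumption that the pair is lost.

The point $x-RE_i$ lies in the box, so $x$ determines $\alpha$ and $I'$. By Lemma 7, each point receives weight at most $3/M$. By Lemma 11, there are at most $36m^2V/(Mt)$ choices of $y$. Summing over $i$, this case contains at most $36m^2V/M$ pairs.

For $m\ge2$ we have $6(m+1)+3m(m+1)+36m^2\le45m^2$, which completes the proof. ∎
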